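# How the risk of a tree-based regressor depends on its height

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperplane tree predicts by passing its input through a sequence of halfspace tests and returning a constant stored at a leaf. Kpotufe and Dasgupta [KD12] showed that for Lipschitz regression on a set of doubling dimension $d$ in $\mathbb R^D$, a tree of height $O(\log n)$ attains risk roughly $n^{-2/(2+O(d\log d))}$, whatever the value of $D$.

We determine the best guarantee of this kind, up to a constant factor, for every smoothness $s>0$ and every height $h\ge C\log n$. For real responses, with derivatives measured in Euclidean norm, it is

$$n^{-2s/(2s+d)}+n^{-(2+d)/(2+2d)}+\frac{n^{-4/d}}{h^2},$$

where the first two terms carry an explicit logarithmic factor when $s=1+d/2$. For vector responses the last term becomes $n^{-2/d}/h$. The tree attaining this rate is told neither $s$ nor $d$, and needs only a bound on covering numbers. Consequently, logarithmic height is enough for the optimal risk up to a sharp threshold of smoothness, and polynomial height is necessary beyond it.

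*Keywords:* nonparametric regression, hyperplane trees, intrinsic dimension, minimax rates

## 1. Introduction

How many questions must a regressor ask about its input in order to predict well? Suppose it is trained on $n$ pairs $(X,Y)$ with $X\in\mathbb R^D$, and must estimate $f(x)=\mathbb E[Y\mid X=x]$. A kernel method may compare a new point with every training point. A tree asks only on which side of a few hyperplanes the point lies. We would like to know what this economy costs in accuracy.

The main theorem of [KD12] shows that it need not cost any dependence on $D$. If $f$ is Lipschitz and the inputs have doubling dimension $d$, a random projection tree of logarithmic height has risk about $n^{-2/(2+k)}$, with $k=O(d\log d)$. That paper asks whether an efficient tree can achieve $k=d$. We answer this as one case of a broader question: what is the smallest risk, free of $D$, that a tree of given height can guarantee?

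### 1.1. Intrinsic dimension and smoothness

Two scales govern the answer. The first is statistical. Noise forces a regressor to pool responses over regions that contain many points, and on each region it can use a polynomial approximation to $f$.

The second scale is the spacing $n^{-1/d}$ of the training inputs. A tree can spend $O(\log n)$ splits finding a training point about this close to the query. The remaining displacement may point in any direction, because the sample says nothing about the input space at finer scales.

The tree can measure the linear effect of this displacement by splitting along the gradient. It can only estimate the quadratic effect, and $h$ splits reduce that error from $n^{-2/d}$ to $n^{-2/d}/h$. This is the origin of the last term in our rate.

### 1.2. Tree-based regression

Our trees have constant leaves, but the constants are not averages of the responses in a leaf. The construction has two parts.

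1. We fit a piecewise polynomial whose coefficients are shared across scales. Its risk does not depend on $D$.
2. We convert this fit into a tree of height $h$. The tree finds a nearby training point, sketches the displacement from it, and spends its last splits cancelling the first-order error of the sketch.

Matching lower bounds show that neither part can be improved by more than a constant factor.

### 1.3. Related work

The analysis of random projection trees [DF08] was refined in [DK10], and randomly rotated $k$-d trees were treated in [Vem12]. The Lipschitz rate $n^{-2/(2+d)}$ is attained, up to logarithms at most, in [Kpo09, KO13], using search structures whose cost is exponential in $d$.

For smoother functions, Liao, Maggioni and Vigogna [LMV22] obtain $(\log n/n)^{2s/(2s+d)}$ with piecewise constant or linear fits, for regular distributions on manifolds. Under a covering assumption alone, Hamm and Steinwart [HS21] obtain $n^{-2s/(2s+d)}\log^{D+1}n$ with Gaussian kernels. Neural networks achieve essentially the same exponent, with constants that depend on $D$ [NI20, JSLH23, NL26].

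The closest work on the cost of prediction is [KV17, XK18]. In particular, Xue and Kpotufe precompute an accurate regressor at sample points and answer queries by nearest neighbor search. Our conversion starts from their idea. We know of no earlier matching bounds on risk as a function of tree height in this setting.

Sharing coefficients along a tree appears in [LZB19, ATR+22]. The exponent $1/2+1/d$ below is familiar from the entropy of convex hulls in Hilbert space [CKP99]. Other borrowed tools are credited where they are used.

## 2. Detailed overview of results

Inputs lie in $\mathcal X\subset\mathbb R^D$, and responses lie in a set $\mathcal Y\subset\mathbb R^{D'}$ of unknown diameter at most $\Delta_{\mathcal Y}$. The norm of a vector, matrix or tensor is the square root of the sum of its squared entries.

Logarithms are in base two, $n\ge4$, and $K=\lceil\log n\rceil$. We fix an integer $\bar s\ge1$, the largest smoothness to which we wish to adapt. Constants $C,c>0$ depend only on $\bar s$.

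### 2.1. Covering dimension

**Definition 1.** *Let $d\ge1$. A set is $(d,\Delta)$-coverable if, for every integer $N\ge1$, it is a union of $N$ sets of diameter at most $\Delta N^{-1/d}$.*

This is weaker than the assumption of [KD12].

**Lemma 2.** *If $\mathcal X$ has doubling dimension $d\ge 1$ and lies in a ball of diameter $\Delta_{\mathcal X}$, then it is $(d,2\Delta_{\mathcal X})$-coverable.*

*Proof.* It is covered by at most $2^{id}$ balls of diameter $2^{-i}\Delta_{\mathcal X}$. Take $i=\lfloor(\log N)/d\rfloor$. □

### 2.2. Statistical setup

The training pairs are independent draws from an arbitrary distribution on $\mathcal X\times\mathcal Y$. The excess risk of a regressor $g$ is

$$\|g-f\|^2\doteq\mathbb E_X\|g(X)-f(X)\|^2=\mathbb E\|Y-g(X)\|^2-\mathbb E\|Y-f(X)\|^2 .$$

Since $f$ is defined only on $\mathcal X$, we use Whitney's form of the Hölder condition [Ste70].

**Definition 3.** *Let $\mathcal X$ be $(d,\Delta)$-coverable, let $s>0$, and put $\ell=\lceil s\rceil-1$. The function $f$ is $(s,L)$-smooth if there are polynomials $P_z:\mathbb R^D\to\mathbb R^{D'}$ of degree at most $\ell$, with $P_z(z)=f(z)$, such that for all $z,z'\in\mathcal X$,*

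$$\begin{aligned}\Delta^p\|\nabla^pP_z(z)\|&\le L&&(1\le p\le\ell),\\ \Delta^p\|\nabla^p(P_z-P_{z'})(z)\|&\le L\,(\|z-z'\|/\Delta)^{s-p}&&(0\le p\le\ell).\end{aligned}$$

For $s=1$ this says that $f$ is $(L/\Delta)$-Lipschitz. For a Hölder function on a convex set containing $\mathcal X$, one takes $P_z$ to be its Taylor polynomial.

### 2.3. Limitations of hyperplane splits

A *hyperplane tree* is a binary tree that tests the sign of an affine function at each internal node and has a label at each leaf. More generally, an *$h$-query predictor* computes its output from the exact values of $h$ linear functionals of the input, each chosen after seeing the earlier values.

Trees of height $h$ are $h$-query predictors. So are forests of total height $h$, and networks with $h$ units in their first layer. Our lower bound applies to all of them.

A split can follow the gradient of one response coordinate, but not of many at once. The results therefore involve

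$$q=2\ \text{ if } D'=1,\qquad q=1\ \text{ otherwise.}$$

### 2.4. Building the regression tree

We use two randomized subroutines, which are constructed in Section 5.

**Lemma 4** (`locate`). *There is an absolute constant $\kappa$ with the following property. Given points $c_1,\dots,c_N$ with $N\le n$, and $r>0$, `locate` returns a hyperplane tree of height at most $CK$ whose labels are pairs $(b,R)$ with $b\le N$ and $R>0$. Fix $x$ and $t\in[1,n]$ with $\min_i\|x-c_i\|\le tr$. With probability at least $1-C/n$, the label of $x$ satisfies*

$$\|x-c_b\|\le R\le\kappa t^{5/4}r .$$

**Lemma 5** (`sketch`). *Given a point $z$, a radius $R>0$ and an integer $M\ge K$, `sketch` returns a hyperplane tree of height at most $16M$ with labels in $\mathbb R^D$. Fix $x$ with $\|x-z\|\le R$. There is a random vector $\hat x$, with mean $x$ and covariance at most $(8R^2/M)I$, that equals the label of $x$ with probability at least $1-1/n$.*

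The next procedure takes two samples of size $m\geq 2$, a ball $B\subset\mathbb R^{D'}$, guesses $\tilde s,\tilde d,\tilde L$, and an integer $J\geq 0$ with $2^J<m$. It uses polynomials of degree at most $\ell=\lceil\tilde s\rceil-1$. We write $[y]_B$ for the projection of $y$ onto $B$.

**Procedure `growTree`**

1. Order the inputs of the first sample as $c_1,\dots,c_m$ by farthest-first traversal [Gon85]. That is, start with the first input and repeatedly take a remaining input farthest from those already taken, breaking ties by smallest index. For $2^j<m$, set
$$\hat r_j=\min_{a\le 2^j}\|c_{2^j+1}-c_a\|,\qquad\hat\Delta=\max_j2^{j/\tilde d}\hat r_j,\qquad r_j=\hat\Delta2^{-j/\tilde d}.$$
2. Start the tree with `locate`$(c_1,\dots,c_{2^J};r_J)$. Let $(\pi(x),R(x))$ be the label of $x$, and let
$$G=\{x:\|x-c_{\pi(x)}\|\le R(x)\le\kappa r_J\}.$$
3. Using the second sample, fit polynomials $F_1,\dots,F_{2^J}$ as in Section 3.2. Put $\hat g(x)=F_{\pi(x)}(x)$.
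4. Below each leaf attach `locate`$(c_1,\dots,c_m;r_*)$, where $r_*=\hat\Delta m^{-1/d_*}$ and $d_*=\max\{\tilde d,8q/3\}$. Each path now carries two labels. Let $z$ and $R$ be the center and radius of the label with the smaller radius.
5. Attach $\ell$ independent copies of `sketch`$(z,R,M)$ in succession, with $M=\lfloor h/(32\bar s)\rfloor$.
6. At each leaf form the approximation $E$ to $F_{\pi(x)}$ given in Section 4.1. If $q=1$, then $E$ is constant on the leaf, and the label is $[E]_B$. If $q=2$, then $E$ is affine on the leaf. Use $K$ more splits to find $[E(x)]_B$ by bisection of the interval $B$, and label each new leaf by the midpoint of its subinterval.

Each step uses fresh randomness. If $\ell<q$, we skip steps 4 and 5 and take $E=F_{\pi(x)}$. The total height is at most $CK+h/2$, which is at most $h$ once $h\ge C\log n$.

If $\hat\Delta=0$, we take $\pi\equiv1$ and $G=\{c_1\}$, fit a constant, and return a single leaf labeled $[\hat g]_B$. The arguments below apply to this case with all polynomial terms deleted, so we assume $\hat\Delta>0$.

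**Procedure `selectTree`**$(h,\delta)$

1. Set $T=\lceil\log(3/\delta)\rceil$ and $m=\lfloor n/(8T)\rfloor$. If $m<2$, return the constant $Y_1$.
2. Let $B$ be the smallest ball centered at $Y_1$ that contains the first $\lfloor n/4\rfloor$ responses. Let $\rho$ be its radius.
3. On each of $T$ further disjoint blocks of $2m$ points, run `growTree` for all choices of
$$2^J<m,\qquad\tilde s\in\tfrac1K\mathbb Z\cap(0,\bar s],\qquad1/\tilde d\in\tfrac1K\mathbb Z\cap(0,1],\qquad\tilde L\in\{2^i\rho:|i|\le3K\}.$$
4. Return the tree $f_n$ with the least squared error on the remaining points.

### 2.5. Main results

The statistical part of the risk is described by

$$\beta_j=2^{-(J-j)(1/2+1/d)}\,2^{-js/d},\qquad S_J=\sum_{j=0}^J\beta_j,\qquad\Psi(n)=\min_{J\ge0}\left\{\Delta_{\mathcal Y}^2\frac{2^J}n+L^2S_J^2\right\}.$$

**Theorem 6.** *Suppose $\mathcal X$ is $(d,\Delta)$-coverable and $f$ is $(s,L)$-smooth, with $s\le\bar s$. Let $h\ge C\log n$ be an integer, let $0<\delta<1$, and put $n_\delta=n/\lceil\log(3/\delta)\rceil$. Then `selectTree` returns a hyperplane tree of height at most $h$, and with probability at least $1-\delta$,*

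$$\|f_n-f\|^2\le C\left(\Psi(n_\delta)+\frac{L^2}{h^q}\,n_\delta^{-\min\{2q/d,\,3/4\}}+\Delta_{\mathcal Y}^2\frac{\log\log n}n\right).$$

*The middle term can be omitted when $s\le q$. The constant does not depend on $d$, $D$ or $D'$.*

**Theorem 7.** *Let $L=\Delta_{\mathcal Y}=1$, $s\le\bar s$ and $d\ge1$. Call a distribution admissible if it satisfies the hypotheses of Theorem 6 for some $D$ and $\Delta$.*

*(a) For every learning rule there is an admissible distribution with $D'=1$ on which, with probability at least $1/8$, the excess risk is at least $c\Psi(n)$.*

*(b) Let $h\ge\log n$ and $q\in\{1,2\}$. For every rule that returns $h$-query predictors there is an admissible distribution, with $D'=1$ if $q=2$, on which, with probability at least $1/8$, the excess risk is at least*

$$c\left(\Psi(n)+\big(n^{-2/d}/h\big)^q\right).$$

We first specialize to the setting of [KD12].

**Corollary 8.** *Suppose $\mathcal X$ is as in Lemma 2 and $f$ is $\lambda$-Lipschitz. With probability at least $1-\delta$, the tree of height $O(\log n)$ returned by `selectTree` satisfies*

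$$\|f_n-f\|^2\le C(\lambda\Delta_{\mathcal X})^{2d/(2+d)}\left(\frac{\Delta_{\mathcal Y}^2\log(3/\delta)}n\right)^{2/(2+d)}+C\Delta_{\mathcal Y}^2\frac{\log\log n+\log(3/\delta)}n .$$

*Proof.* Here $s=1$, $L=2\lambda\Delta_{\mathcal X}$ and $S_J\le4\cdot2^{-J/d}$. Take the least $J\ge0$ with $2^J\ge(n_\delta L^2/\Delta_{\mathcal Y}^2)^{d/(2+d)}$. □

Compared with Theorem 9(c) of [KD12], this replaces $O(d\log d)$ by $d$, removes the factors of $\log n$ from the leading term, and reduces the additive term from order $n^{-1/2}$ to nearly $1/n$. The general picture is as follows.

**Corollary 9.** *Let $L=\Delta_{\mathcal Y}=1$ and $h\ge C\log n$. The smallest risk that trees of height $h$ can guarantee with probability $9/10$, uniformly in $D$, is within a constant factor of*

$$\Psi(n)+\big(n^{-2/d}/h\big)^q .$$

*Here $q=2$ for real responses, and $q=1$ if the guarantee must also be uniform in $D'$. For fixed $s$ and $d$,*

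$$\Psi(n)\asymp\begin{cases}n^{-2s/(2s+d)}&s<1+d/2,\\ n^{-(2+d)/(2+2d)}(\log n)^{d/(1+d)}&s=1+d/2,\\ n^{-(2+d)/(2+2d)}&s>1+d/2.\end{cases}$$

*For real responses, height $O(\log n)$ attains the unrestricted optimum $\Psi(n)$ if and only if*

$$d\le3+\sqrt{17}\qquad\text{or}\qquad s\le\frac{2d}{d-4}.$$

*Otherwise the height needed is of order $n^{-2/d}\,\Psi(n)^{-1/2}$, which grows polynomially in $n$.*

*Proof.* Since $S_J\ge\beta_0\ge2^{-3J/2}$, we have $\Psi(n)\ge n^{-3/4}$. This absorbs the terms $n^{-3/4}$ and $(\log\log n)/n$ in Theorem 6, so the two theorems match.

In the three cases, $S_J$ is of order $2^{-Js/d}$, $(J+1)2^{-J(1/2+1/d)}$ and $2^{-J(1/2+1/d)}$ respectively. Minimizing over $J$ gives the formula for $\Psi$.

Logarithmic height therefore suffices exactly when $4/d\ge\min\{2s/(2s+d),(2+d)/(2+2d)\}$. This rearranges to the stated condition. □

For example, when $d=10$, shallow trees are optimal up to $s=10/3$. At $s=5$ the optimal risk is of order $n^{-1/2}$, and attaining it takes height of order $n^{1/20}$.

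Section 3 bounds the risk of $[\hat g]_B$. Section 4 bounds the loss from converting it into a tree, and proves Theorem 6. Section 5 supplies the two subroutines. Theorem 7 is proved in the appendix.

## 3. Risk bound for the piecewise polynomial fit

Throughout this section and Sections 4.1–4.2, $B$ is a fixed ball with center in $\mathcal Y$ and radius at most $\Delta_{\mathcal Y}$. We write $\eta=\Pr(Y\notin B)$. We also assume that the guesses are *accurate*:

$$s\le\tilde s\le\min\{\lceil s\rceil,s+1/K\},\qquad\frac1d\le\frac1{\tilde d}\le\min\Big\{1,\frac1d+\frac1K\Big\},\qquad L\le\tilde L\le2L. \tag{1}$$

Define $\tilde\beta_j$ and $\tilde S_J$ by putting $(\tilde s,\tilde d)$ in place of $(s,d)$. Then $\tilde S_J\le S_J$.

### 3.1. Nested centers

**Lemma 10.** *We have $\hat\Delta\le2\Delta$. For a fresh input $X$ and any $j$ with $2^j<m$,*

$$\Pr\Big(\min_{a\le2^j}\|X-c_a\|>r_j\Big)\le2^{j+1}/m .$$

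*Consequently $\Pr(X\notin G)\le C2^J/m$. These probabilities include the randomness of the sample and of the algorithm.*

*Proof.* The points $c_1,\dots,c_{2^j+1}$ are pairwise at least $\hat r_j$ apart. Two of them lie in the same one of the $2^j$ covering sets, so $\hat r_j\le\Delta2^{-j/d}$. Since $j\le K$, (1) gives $\hat\Delta\le2\Delta$.

Next, run the traversal on $m+1$ independent inputs. Suppose we delete an input that is not among the first $2^j+1$ selected. Those selections are unchanged, and the deleted input is within $\hat r_j$ of one of the first $2^j$.

For each fixed index, the remaining inputs and the deleted one are distributed as a sample and a fresh point. Averaging over the index shows that a fresh point is farther than $\hat r_j$ with probability at most $(2^j+1)/(m+1)$. Since $\hat r_j\le r_j$, the second claim follows. The last claim then follows from Lemma 4 with $t=1$. □

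We now organize the centers into a hierarchy, in the manner of a net-tree [HM06].

**Lemma 11.** *There are maps $\alpha_j:\{1,\dots,2^J\}\to\{1,\dots,2^j\}$, for $0\le j\le J$, such that $\alpha_J$ is the identity, $\alpha_{j-1}\circ\alpha_j=\alpha_{j-1}$, and $\|c_b-c_{\alpha_j(b)}\|\le4r_j$ for all $b$.*

*Proof.* For $a\ge2$ let $\tau_a=r_{\lceil\log a\rceil-1}$. Every sample point is within $\tau_a$ of a center with index less than $a$. Let the parent of $a$ be the least $a'$ with $\|c_a-c_{a'}\|\le2\tau_a$. Then $a'<a$. Moreover, if $a'\ge2$ then $\tau_{a'}>2\tau_a$, since otherwise a smaller index would qualify.

Let $\alpha_j(b)$ be the first index at most $2^j$ on the chain of parents that starts at $b$ itself. The first two properties are immediate. Each step of this chain leaves an index $a>2^j$ and has length at most $2\tau_a$, where $\tau_a\le r_j$. These values $\tau_a$ more than double from one step to the next, so the total length is at most $4r_j$. □

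### 3.2. The fit and its bias

Let $V(u)=(u,u^{\otimes2},\dots,u^{\otimes\ell})$. We consider functions $g(x)=F_{\pi(x)}(x)$ with

$$F_b(x)=y_b+\sum_{j=0}^J\theta_{j,\alpha_j(b)}\left[V\Big(\frac{x-c_{\alpha_j(b)}}{r_j}\Big)-V\Big(\frac{c_b-c_{\alpha_j(b)}}{r_j}\Big)\right]. \tag{2}$$

The parameters are vectors $y_b\in\mathbb R^{D'}$ and matrices $\theta_{j,a}$, for $a\le2^j$. They are *feasible* if

$$\hat\Delta^p\|\nabla^pF_b(c_b)\|\le2^p\tilde L\qquad\text{for all }b\text{ and }1\le p\le\ell. \tag{3}$$

This is a closed convex condition. The fit $\hat g$ minimizes, over feasible parameters and using the second sample,

$$\sum_{i:X_i\in G}\|Y_i-g(X_i)\|^2+\operatorname{pen}(g),$$

where

$$\operatorname{pen}(g)=\sum_{j,a}\frac{\|\theta_{j,a}\|^2}{w_j},\qquad w_j=\frac{2^J}m\cdot\frac{\tilde\beta_j}{\tilde S_J}\cdot\frac{r_j^2}{r_J^2}.$$

Any $y_b$ that does not occur in the objective is set to zero. The minimizer is then unique.

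**Lemma 12** (Bias). *There is a feasible $g^*$, not depending on the second sample, with $\operatorname{pen}(g^*)\le CmL^2S_J^2$ and $\|g^*(x)-f(x)\|\le CLS_J$ for all $x\in G\cap\mathcal X$.*

*Proof.* Put $Q_{0,1}=P_{c_1}$, and put $Q_{j,a}=P_{c_a}-P_{c_{\alpha_{j-1}(a)}}$ for $j\ge1$. Take

$$y_b=f(c_b),\qquad\theta_{j,a}=\big(r_j^p\,\nabla^pQ_{j,a}(c_a)/p!\big)_{p=1}^\ell .$$

By Taylor's formula, the $j$th summand of (2) is $Q_{j,\alpha_j(b)}(x)-Q_{j,\alpha_j(b)}(c_b)$. The sum telescopes and gives $F_b=P_{c_b}$. Since $\hat\Delta\le2\Delta$, condition (3) holds.

By (1) and $j\le K$, we have $(r_j/\Delta)^s\le C2^{-j\tilde s/\tilde d}$. For $x\in G\cap\mathcal X$ and $b=\pi(x)$, it follows that

$$\|g^*(x)-f(x)\|=\|(P_x-P_{c_b})(x)\|\le L(\kappa r_J/\Delta)^s\le CL\tilde\beta_J\le CLS_J .$$

For $j\ge1$, the two centers defining $Q_{j,a}$ are within $4r_{j-1}\le8r_j$ of each other. Definition 3 gives $\|\theta_{j,a}\|\le CL(r_j/\Delta)^s\le CL2^{-j\tilde s/\tilde d}$. It also gives $\|\theta_{0,1}\|\le CL$. Therefore

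$$\frac{\operatorname{pen}(g^*)}m\le CL^2\tilde S_J\sum_j\frac{2^{-(J-j)(1+2/\tilde d)}\,2^{-2j\tilde s/\tilde d}}{\tilde\beta_j}=CL^2\tilde S_J\sum_j\tilde\beta_j\le CL^2S_J^2 .\qquad\square$$

### 3.3. A bound on the integrated excess risk

We adapt the leave-one-out argument of [FW02] and [MVZ21, Theorem 1] to a penalized and constrained fit.

**Lemma 13** (Stability). *Apply the fit to at most $m+1$ pairs with inputs in $G$. Let $\hat y_i$ be the fitted value at $X_i$, and let $\hat y_i^-$ be the value predicted there when pair $i$ is left out. There are numbers $H_{ii}\in[0,1]$ with $\sum_iH_{ii}\le C2^J$ and*

$$\|Y_i-\hat y_i\|\ge(1-H_{ii})\,\|Y_i-\hat y_i^-\| .$$

*Proof.* Collect the $y_b$ of occupied cells and the matrices $\theta_{j,a}/\sqrt{w_j}$ into one matrix $\Theta$. Then $g(X_i)=\Theta\Phi_i$, where $\Phi_i=(e_{\pi(X_i)},\phi_i)$. The vector $\phi_i$ has at most one nonzero block for each $j$, equal to $\sqrt{w_j}$ times the bracket in (2). The arguments of $V$ there have norm at most $\kappa+4$, and $V$ is $C$-Lipschitz on that ball. Hence

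$$\|\phi_i\|^2\le C\sum_jw_j\,r_J^2/r_j^2=C2^J/m .$$

Let $\Omega$ be the projection onto the penalized coordinates, and let $A=\sum_i\Phi_i\Phi_i^\top+\Omega$. This matrix is positive definite. Define $H_{ik}=\Phi_i^\top A^{-1}\Phi_k$, so that $0\preceq H\preceq I$.

Let $\Pi$ be the projection onto the span of the cell indicators, viewed as vectors indexed by $i$. Let $Z$ be $I-\Pi$ times the matrix with rows $\phi_i^\top$. Eliminating the unpenalized coordinates gives $H=\Pi+Z(Z^\top Z+I)^{-1}Z^\top$. Thus $\operatorname{tr}H\le2^J+\|Z\|^2\le C2^J$.

Up to an additive constant, the objective is $\|(\Theta-\Theta_0)A^{1/2}\|^2$, where $\Theta_0=\sum_iY_i\Phi_i^\top A^{-1}$. So the fit is the projection of $\Theta_0$ onto a convex set, in the Hilbert norm $\|\Theta A^{1/2}\|$.

Now replace $Y_i$ by $\hat y_i^-$. The minimizer becomes the leave-one-out fit, because that fit makes the $i$th term zero and minimizes the rest of the objective. In the above norm, $\Theta_0$ moves by $\sqrt{H_{ii}}\,\|Y_i-\hat y_i^-\|$, and its projection moves no further. By Cauchy–Schwarz, $\|\hat y_i-\hat y_i^-\|\le H_{ii}\|Y_i-\hat y_i^-\|$. The triangle inequality finishes the proof. □

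**Lemma 14** (Integrated excess risk).

$$\mathbb E\,\big\|[\hat g]_B-f\big\|^2\le C\left(\Delta_{\mathcal Y}^2\Big(\frac{2^J}m+\eta\Big)+L^2S_J^2\right).$$

*Proof.* Condition on steps 1 and 2 of `growTree`, and add a fresh pair to the second sample. Let $\hat y_i^-$ be the prediction at $X_i$ from the other $m$ pairs, and let $\varepsilon_i=\|Y_i-[\hat y_i^-]_B\|\le2\Delta_{\mathcal Y}$. By symmetry, $\mathbb E\varepsilon_i^2=\mathbb E\|Y-[\hat g(X)]_B\|^2$ for every $i$.

If $X_i\in G$ and $Y_i\in B$, then $\varepsilon_i\le\|Y_i-\hat y_i^-\|$. Lemma 13 then gives

$$\|Y_i-\hat y_i\|^2\ge(1-H_{ii})^2\varepsilon_i^2\ge\varepsilon_i^2-8\Delta_{\mathcal Y}^2H_{ii}.$$

Summing, and comparing the objective of the full fit with that of $g^*$,

$$\sum_i\varepsilon_i^2\le\sum_{i:X_i\in G}\|Y_i-g^*(X_i)\|^2+\operatorname{pen}(g^*)+C\Delta_{\mathcal Y}^22^J+4\Delta_{\mathcal Y}^2\,\big|\{i:X_i\notin G\text{ or }Y_i\notin B\}\big| .$$

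By Lemma 12, the first sum on the right has expectation at most $(m+1)(\mathbb E\|Y-f(X)\|^2+CL^2S_J^2)$. Take expectations, divide by $m+1$, and bound the remaining terms by Lemmas 10 and 12. □

## 4. Risk of the final regressor

### 4.1. Evaluating a polynomial with few splits

Let $F$ have degree at most $\ell$, where $\ell\ge q$. Its *polar form* [Ram89] is the unique symmetric function $\mathcal F(x_1,\dots,x_\ell)$ that is affine in each argument and satisfies $\mathcal F(x,\dots,x)=F(x)$. Given the labels $\hat x_1,\dots,\hat x_\ell$ of the sketches, define

$$E_1=\mathcal F(\hat x_1,\dots,\hat x_\ell),\qquad E_2(x)=\sum_{i=1}^\ell\mathcal F(\hat x_1,\dots,\hat x_{i-1},x,\hat x_{i+1},\dots,\hat x_\ell)-(\ell-1)E_1 .$$

Step 6 of `growTree` uses $E=E_q$ with $F=F_{\pi(x)}$. At a leaf the labels are fixed, so $E_1$ is constant and $E_2$ is affine.

Multiplying independent unbiased estimates is a standard device. The passage from $E_1$ to $E_2$ is a version of the one-step correction of semiparametric statistics [BKRW93].

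**Lemma 15.** *If $\hat x_1,\dots,\hat x_\ell$ are independent, with mean $x$ and covariance at most $\sigma^2I$, then*

$$\mathbb E\|E_q(x)-F(x)\|^2\le C\sum_{p=q}^\ell\sigma^{2p}\|\nabla^pF(x)\|^2 .$$

*Proof.* Put $\xi_i=\hat x_i-x$. For $U\subset\{1,\dots,\ell\}$, let

$$Z_U=\frac{(\ell-|U|)!}{\ell!}\,\nabla^{|U|}F(x)\Big[\bigotimes_{i\in U}\xi_i\Big].$$

The sum $\sum_UZ_U$ is symmetric and affine in each $\xi_i$, and on the diagonal it is the Taylor expansion of $F$. Hence it equals $E_1$.

Replacing $\hat x_i$ by $x$ deletes the terms with $i\in U$. So the coefficient of $Z_U$ in $E_2(x)$ is $(\ell-|U|)-(\ell-1)=1-|U|$. In both cases, $E_q(x)-F(x)$ is a bounded linear combination of the $Z_U$ with $|U|\ge q$.

By independence, $\bigotimes_{i\in U}\xi_i$ has second-moment matrix at most $\sigma^{2|U|}I$. Thus $\mathbb E\|Z_U\|^2\le\sigma^{2|U|}\|\nabla^{|U|}F(x)\|^2$. □

### 4.2. Risk bound for a single tree

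**Lemma 16.** *The tree $\hat f$ returned by `growTree` satisfies*

$$\mathbb E\,\big\|\hat f-[\hat g]_B\big\|^2\le C\left(\Delta_{\mathcal Y}^2\frac{2^J}m+\frac{L^2}{h^q}\,m^{-\min\{2q/d,\,3/4\}}\right).$$

*The second term can be omitted when $s\le q$.*

*Proof.* The bisection in step 6 adds an error of at most $2\Delta_{\mathcal Y}/n$. When $s\le q$ we have $\ell<q$, and there is no other error. Assume from now on that $\ell\ge q$.

For a fresh input $X$, let $t=\max\{1,\min_{a\le m}\|X-c_a\|/r_*\}$. Let $\mathcal E$ be the event that $X\in G$, that $t\le m^{1/d_*}$, and that the label from step 4 satisfies the conclusion of Lemma 4 for this $t$. The second condition fails with probability at most $2/m$, by Lemma 10 with $j=0$. So $\mathcal E$ fails with probability at most $C2^J/m$.

On $\mathcal E$, the retained label satisfies

$$\|X-z\|\le R\le\kappa\hat\Delta\min\{1,\ t^{5/4}m^{-1/d_*}\}. \tag{4}$$

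By Lemma 5, the sketches then equal independent unbiased estimates of $X$, with $\sigma^2=8R^2/M\le CR^2/h$, except with probability $\ell/n$. Both $\hat f$ and $[\hat g]_B$ take values in $B$, so all these failures together contribute at most $C\Delta_{\mathcal Y}^22^J/m$.

On $\mathcal E$ we also have $\|X-c_{\pi(X)}\|\le\kappa\hat\Delta$. Taylor's formula and (3) give $\hat\Delta^p\|\nabla^pF_{\pi(X)}(X)\|\le CL$ for $1\le p\le\ell$. By (4), $\sigma\le C\hat\Delta$. Now apply Lemma 15, conditionally on everything except the sketches. Since projection onto $B$ does not increase distances, the remaining contribution is at most

$$CL^2\,\mathbb E\big[(\sigma/\hat\Delta)^{2q}\,\mathbf 1_{\mathcal E}\big]\le\frac{CL^2}{h^q}\,m^{-2q/d_*}\,\mathbb E\big[t^{5q/2}\,\mathbf 1_{\mathcal E}\big].$$

It remains to bound this moment. For $1<\tau\le m^{1/d_*}$, put $j=\lceil\log(m\tau^{-d_*})\rceil\geq 0$. Then $\hat\Delta 2^{-j/\tilde d}\le\hat\Delta2^{-j/d_*}\le\tau r_*$. Lemma 10 gives

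$$\Pr(t>\tau)\le2^{j+1}/m\le4\tau^{-d_*}\le4\tau^{-8q/3},$$

where the first inequality is trivial if $2^j\ge m$. Since $5/2<8/3$, integrating the tail bounds the moment by an absolute constant. Finally, $2q/d_*\ge\min\{2q/d,3/4\}$. □

### 4.3. Risk bound after cross-validation

*Proof of Theorem 6.* If $m<2$, then $\Psi(n_\delta)\ge\Delta_{\mathcal Y}^2/16$ and there is nothing to prove. Otherwise $m\ge n_\delta/16$. We allow probability $\delta/3$ for each of three failures.

*The ball.* Given $Y_1$, the event $\eta>\epsilon$ requires each of $\lfloor n/4\rfloor-1$ independent responses to miss a fixed upper tail of $\|Y-Y_1\|$ of mass at least $\epsilon$. Hence $\eta\le C/n_\delta$ with probability at least $1-\delta/3$. Fix such a ball $B$.

*A good candidate exists.* Every candidate takes values in $B$. Its excess risk is therefore at most $4\Delta_{\mathcal Y}^2$, and also at most $4\rho^2+4\Delta_{\mathcal Y}^2\eta$.

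We may assume $L\ge\Delta_{\mathcal Y}/n$, since raising $L$ to this value changes the claimed bound by at most a constant factor. Let $J$ attain $\Psi(m)$. There are two cases in which every candidate satisfies the bound.

- If $\rho<\Delta_{\mathcal Y}/n$, use the second estimate above together with $\Psi(n_\delta)\ge\Delta_{\mathcal Y}^2/n_\delta$.
- If $2^J\ge m$ or $L>n^2\Delta_{\mathcal Y}$, then $\Psi(m)\ge\Delta_{\mathcal Y}^2$, because $S_J\ge2^{-3J/2}$. Use the first estimate.

Otherwise $1/n\le L/\rho\le n^3$, so the grid contains $J$ together with guesses satisfying (1). Lemmas 14 and 16 bound the expected excess risk of that candidate by $C$ times the first two terms of the theorem. By Markov's inequality, each block produces a tree within twice this bound with probability at least $1/2$. Some block does so with probability at least $1-2^{-T}\ge1-\delta/3$.

*Validation.* Condition on the candidates, of which there are at most $CTK^4$. For a candidate $g$, let $\zeta=\|Y-g(X)\|^2-\|Y-f(X)\|^2$. Then $\mathbb E\zeta=\|g-f\|^2$, and

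$$|\zeta|\le3\Delta_{\mathcal Y}\|g(X)-f(X)\|\le6\Delta_{\mathcal Y}^2 .$$

In particular $\mathbb E\zeta^2\le9\Delta_{\mathcal Y}^2\mathbb E\zeta$. There are at least $n/2$ validation points. By Bernstein's inequality, with probability at least $1-\delta/3$, every candidate's validation average $\bar\zeta$ satisfies

$$|\bar\zeta-\mathbb E\zeta|\le\tfrac12\mathbb E\zeta+C\Delta_{\mathcal Y}^2\,\frac{\log\log n+\log(3/\delta)}n .$$

So the excess risk of $f_n$ is at most three times that of the best candidate, plus four times the last term. The part involving $\log(3/\delta)$ is absorbed by $\Psi(n_\delta)$. □

## 5. The `locate` and `sketch` procedures

### 5.1. Searching a list with hyperplanes

Both procedures rest on the ternary search tree [BS97].

**Lemma 17.** *Let $u_1,\dots,u_M$ be real affine functions, and let $W\subset\mathbb Z^M$ be finite and nonempty. There is a hyperplane tree of height at most $2(M+\log|W|+1)$ that finds the longest prefix of $(\lfloor u_1(x)\rfloor,\dots,\lfloor u_M(x)\rfloor)$ shared with a string of $W$.*

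*Proof.* Maintain a position $i$, initially 1, and the set of strings consistent with the tests so far. Let $v$ be a median of their $i$th symbols. Two splits decide whether $\lfloor u_i(x)\rfloor$ is below, equal to, or above $v$.

On equality, advance $i$. Otherwise at most half of the strings survive. Stop when $i>M$ or no string survives. The required prefix then consists of the $i-1$ symbols already matched. □

We also need three estimates. Let $g$ be a standard Gaussian vector in $\mathbb R^M$, let $k\geq 1$ be an integer, and let $\tau>0$. Then

$$\big|\{w\in\mathbb Z^M:\|w\|_1\le kM\}\big|\le2^M\binom{(k+1)M}M\le2^{(k+2)M}, \tag{5}$$

$$\Pr(\|g\|_1>\tau M)\le2^Me^{-\tau^2M/2}, \tag{6}$$

$$\Pr(\|g\|_1\le\tau M)\le\frac{(2\tau M)^M}{(2\pi)^{M/2}M!}\le(7\tau/3)^M . \tag{7}$$

Inequality (6) is a union bound over sign vectors. Inequality (7) multiplies the volume of an $\ell_1$ ball by the maximum of the Gaussian density.

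### 5.2. Finding a nearby point

At a single scale, we project and tabulate as in [IM98, KOR00]. Doing this separately at each scale would make the tree too tall. We therefore use fewer projections at coarser scales, and search all scales through one list.

*Proof of Lemma 4.* Let $a_i=(10/9)^i$ for $0\le i\le I$, where $I$ is least with $a_I\ge K$. Put

$$M_i=\lceil30K/a_i\rceil,\qquad u_i(x)=\frac{\Gamma_ix}{3\sqrt{a_i}\,2^{a_i}r},\qquad R_i=21\sqrt{a_i}\,2^{1.1a_i}r,$$

where the $\Gamma_i$ are independent $M_i\times D$ standard Gaussian matrices. The total length $M=\sum_iM_i$ is at most $CK$. The *key* of $x$ is the concatenation of the blocks $\lfloor u_I(x)\rfloor,\dots,\lfloor u_0(x)\rfloor$, in this order.

Say that $c_b$ *owns* an integer string if, for every $i$, block $i$ of the string is within $\ell_1$ distance $2M_i$ of $\lfloor u_i(c_b)\rfloor$. Let $W$ be the set of owned strings. By (5), $|W|\le N2^{4M}$, so the tree of Lemma 17 has height at most $CK$.

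Consider a leaf whose matched prefix contains the complete blocks $I,\dots,k$ and no further complete block. Label it $(b,R_k)$, where $c_b$ owns some string with that prefix. Label leaves with no complete block by $(1,R_I)$.

Fix $x$, and let $c^*$ be a nearest center. We exclude two kinds of event.

- For some $i$, we have $\|x-c^*\|\le2^{a_i}r$ but $\|u_i(x)-u_i(c^*)\|_1>M_i$. By (6), each such event has probability at most $2^{M_i}e^{-9a_iM_i/2}\le n^{-3}$.
- For some $i$ and $b$, we have $\|x-c_b\|>R_i$ but $\|u_i(x)-u_i(c_b)\|_1\le3M_i$. By (7), each such event has probability at most $2^{-a_iM_i/10}\le n^{-3}$.

The total probability is at most $(I+1)(N+1)n^{-3}\le C/n$. Suppose none of these events occurs.

Let $i$ be least with $2^{a_i}\ge t$. Such an $i\le I$ exists because $t\le n$. Rounding changes an $\ell_1$ distance by at most the length of the block. So the blocks $I,\dots,i$ of the key of $x$, followed by the remaining blocks of the key of $c^*$, form a string owned by $c^*$. Hence the label $(b,R_k)$ of $x$ has $k\le i$.

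Since $c_b$ owns a string that agrees with the key of $x$ in block $k$, we have $\|u_k(x)-u_k(c_b)\|_1\le3M_k$. Therefore $\|x-c_b\|\le R_k$. Finally, $a_i\le1+\frac{10}9\log t$, which gives

$$R_k\le R_i\le C2^{9a_i/8}r\le\kappa t^{5/4}r .\qquad\square$$

### 5.3. Sketching the displacement

We combine Gaussian projections with dithered rounding [GS93].

*Proof of Lemma 5.* Draw independent standard Gaussian vectors $g_1,\dots,g_M$ and independent uniform variables $U_1,\dots,U_M$ on $[0,1)$. With $y=(x-z)/R$, set

$$w_i=\lfloor\langle g_i,y\rangle+U_i\rfloor,\qquad\hat x=z+\frac RM\sum_iw_ig_i .$$

Since $\mathbb E[w_i\mid g_i]=\langle g_i,y\rangle$, we have $\mathbb E\hat x=x$. For any unit vector $e$,

$$\mathbb E\,w_i^2\langle g_i,e\rangle^2\le\mathbb E\,(2\langle g_i,y\rangle^2+2)\langle g_i,e\rangle^2\le8 .$$

This gives the covariance bound.

By (6) with $\tau=3$, we have $\|w\|_1\le4M$ except with probability $2^{-M}\le1/n$. Apply Lemma 17 to $W=\{w:\|w\|_1\le4M\}$. By (5), the height is at most $2(7M+1)\le16M$. Label each complete match by the corresponding $\hat x$, and label all other leaves by $z$. □

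## 6. Extensions

We have optimized the height of the tree but not its size. When $h=O(\log n)$, prediction takes $O(D\log n)$ operations. Training takes polynomially many operations together with the solution of convex programs of polynomial size. However, the number of nodes is then a large polynomial in $n$, whereas the tree of [KD12] has at most $n$ leaves. For larger $h$ the size can be exponential in $h$. What is the best risk when both height and size are limited?

Theorem 7(b) concerns linear measurements, and is not a lower bound on running time in general. Curved splits may obey a different tradeoff. We have also left open the intermediate case of responses with a small number of coordinates.

Finally, the lower bounds are stated for coverable sets. The hard sets in the appendix satisfy the covering condition in every neighborhood, so they have doubling dimension $O(d)$. We do not claim that their doubling dimension is exactly $d$.

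## Appendix A. Proof of Theorem 7

### A.1. The input sets

Fix $J\ge0$. For distinct $a,b\in\{0,1\}^J$, let $i(a,b)$ be the length of their common prefix. Write $a|j$ for the prefix of $a$ of length $j$.

Take orthonormal vectors $e_\omega$ indexed by prefixes, and set $u_a=\sum_{j=1}^J\gamma_je_{a|j}$. Choose the $\gamma_j\geq 0$ so that $2\sum_{j>i}\gamma_j^2=2^{-2i/d}$ for $0\le i<J$. Then $\|u_a-u_b\|=2^{-i(a,b)/d}$.

**Lemma 18.** *Let $r=2^{-J/d}$, and let $x_a=(u_a,v_a)$ for any vectors $v_a$ of norm at most $r$. Then*

$$2^{-i(a,b)/d}\le\|x_a-x_b\|\le3\cdot2^{-i(a,b)/d}.$$

*The set $\{x_a\}$ is $(d,6)$-coverable, and each subset of diameter $R>0$ is $(d,6R)$-coverable.*

*Proof.* The distance bounds are immediate. To cover with $N$ sets, group the points by their first $\min\{J,\lfloor\log N\rfloor\}$ bits. A subset whose longest common prefix has length $i<J$ has diameter at least $2^{-i/d}$. Group its points in the same way, using the bits after that prefix. □

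In both parts of the proof, $X$ is uniform on such a set. We also use the fact that a random variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$.

### A.2. The statistical term

Take $v_a=re_a\in\mathbb R^{2^J}$. We first show that, for any signs $\sigma_a$, the function $x_a\mapsto\sigma_aS_J$ is $(s,C)$-smooth.

If $(s-1)/d<1/4$, then $\beta_{j-1}\le2^{-1/4}\beta_j$, so $S_J\le C2^{-Js/d}$. The constant polynomials $P_{x_a}=\sigma_aS_J$ then satisfy Definition 3.

If $(s-1)/d\ge1/4$, use the linear functions

$$P_{x_a}(u,v)=\sum_{j=0}^J2^{-j(s-1)/d}\,2^{-(J-j)/2}\sum_{b:\ b|j=a|j}\sigma_b\langle v,e_b\rangle .$$

The $j$th term equals $\sigma_a\beta_j$ at $x_a$, and its gradient has norm $2^{-j(s-1)/d}$. Hence $P_{x_a}(x_a)=\sigma_aS_J$ and $\|\nabla P_{x_a}\|\le C$. With $i=i(a,b)$, the terms $j\le i$ cancel in $P_{x_a}-P_{x_b}$. Summing a geometric series gives

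$$\|\nabla(P_{x_a}-P_{x_b})\|\le C2^{-i(s-1)/d},\qquad|(P_{x_a}-P_{x_b})(x_a)|\le Cr2^{-i(s-1)/d}\le C2^{-is/d}.$$

Higher derivatives vanish, so Definition 3 holds in this case too.

We now follow Assouad's method [Tsy09]. Let $J$ be the largest integer with $S_J^2\ge2^J/n$. It exists, and $2^J\le16n$, because $S_0=1$ and $S_J<4$ for every $J$. Evaluating the definition of $\Psi$ at $J+1$ gives $\Psi(n)\le4\cdot2^J/n$.

Let $\epsilon=c\sqrt{2^J/n}\le cS_J$. Choose $c\le1/16$ small enough that every function $f(x_a)=\sigma_a\epsilon$ is $(s,1)$-smooth. Then $\epsilon\le1/4$. Let $Y\in\{\pm1/2\}$ have conditional mean $f(X)$, and draw the signs uniformly at random.

Two sign vectors that differ in one place give sample laws at Kullback–Leibler divergence at most $16n\epsilon^22^{-J}\le1/16$. By Pinsker's inequality, any rule gets each sign wrong with probability at least $1/4$. So with probability at least $1/7$ it gets at least an eighth of the signs wrong, and then its excess risk is at least $\epsilon^2/8\ge c\Psi(n)$. The same holds for some fixed choice of signs. This proves (a). □

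### A.3. The cost of limited height

By (a), it is enough to prove the lower bound $c(n^{-2/d}/h)^q$. If $s\le q$, this also follows from (a), because $S_J\geq 2^{-Js/d}$ gives $\Psi(n)\ge n^{-2s/(2s+d)}\ge n^{-2q/d}$. Assume therefore that $s>q$.

Choose $J$ with $2n\le2^J<4n$, so that $r\ge n^{-1/d}/4$. Let the $g_a$ be independent standard Gaussian vectors in $\mathbb R^{2h}$, and put $v_a=rg_a/(4\sqrt{2h})$. By Gaussian concentration, all the $v_a$ have norm at most $r$, except with probability $4ne^{-9h}<1/100$.

Let $Y=f(X)$, where

$$f(u,v)=\frac{\|v\|^2}{72\sqrt{2h}}\quad(q=2),\qquad f(u,v)=\frac v{6\sqrt{2h}}\quad(q=1).$$

This is a polynomial of degree $q\le\ell$, so we may take $P_z=f$ for every $z$. Whenever all $\|v_a\|\le r$, we have $6^p\|\nabla^pf(x_a)\|\le1$ for $p\ge1$, and the responses have diameter at most 1. The distribution is then admissible. The rule may even be told $f$.

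Fix $a$. With probability at least $1/2$, the index $a$ is not drawn in the sample. Given this, the predictor is independent of $g_a$. Condition on the predictor and run it on $x_a$. Since $u_a$ is fixed, its queries amount to $h$ adaptively chosen linear functionals of $g_a$.

Orthonormalize these functionals as they occur, and add more if necessary so that there are exactly $h$. By induction on the queries, the component $g^\perp$ of $g_a$ in the remaining $h$ dimensions is, given the answers, a standard Gaussian vector. This is the usual argument for adaptive linear information [TWW88]. The prediction is determined by the answers.

- Suppose $q=2$. Then $f(x_a)$ is a known quantity plus $c\,r^2h^{-3/2}\|g^\perp\|^2$. For $h\ge2$, the $\chi^2_h$ density is at most $C/\sqrt h$. So the error is at least $cr^2/h$ with conditional probability at least $1/2$.
- Suppose $q=1$. Then $f(x_a)$ is a known vector plus $c\,rh^{-1}g^\perp$. By a volume bound, every ball of radius $\sqrt h/4$ in $\mathbb R^h$ has Gaussian measure at most $(\sqrt e/4)^h\le1/2$. So the error is at least $cr/\sqrt h$ with conditional probability at least $1/2$.

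In either case, the fraction of indices $a$ with squared error at least $c(r^2/h)^q$ has mean at least $1/4$. With probability at least $1/7-1/100>1/8$, this fraction is at least $1/8$ and the distribution is admissible. Averaging over the $g_a$, there is a fixed admissible distribution on which the excess risk is at least $c(n^{-2/d}/h)^q$ with probability at least $1/8$. This proves (b). □
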